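# Architecture versus Vocabulary: The Fragment-WL Hierarchy Is Strict for Every Substructure with at Least Three Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fragment-biased Graph Neural Networks (GNNs) use substructures as node features (NF), as fragment representations (FR), or as the nodes of a higher-level graph (HLG). These designs are known to be increasingly expressive when they share a fragmentation that contains all triangles. This leaves open whether triangles are needed, and whether more fragments can make up for a weaker design. We answer both questions. First, the hierarchy is strict for every fragmentation scheme that recovers some substructure with at least three nodes, provided its vocabulary consists of cliques and graphs of bounded clique number. Second, to match a design that uses a single such substructure on $n$-node graphs, the next weaker design, given all occurrences of its vocabulary, needs $2^{\Theta(n^2)}$ substructures and fragments with $(1-o(1))n$ nodes. Both bounds are tight. Finally, we classify the hierarchy for all hereditary vocabularies. The separations need no node features, and they persist when the weaker design receives orbit information.

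## 1. Introduction

A fragment-biased GNN is specified by two choices: which substructures it extracts, and how it processes them. Wollschläger et al. (2024) introduced the Fragment-WL tests to study the second choice. Their main result (Theorems 4.6–4.8) is the hierarchy

$$\text{2-WL}<\text{NF-WL}<\text{FR-WL}<\text{HLG-WL},\tag{1}$$

stated for schemes over rings, paths and cliques that recover 3-cycles.

This result does not cover a model that uses, for example, only 6-rings. It also compares the tests under one common fragmentation. A practitioner could therefore hope to replace the higher-level graph by a richer vocabulary, or by orbit information, which Wollschläger et al. propose as a subject for future work.

We show that triangles play no special role, and that neither replacement is feasible in the worst case. We make three contributions:

- We prove (1) with the triangle replaced by **any** graph on at least three nodes. The scheme may select its other fragments arbitrarily from a broad class of vocabularies (Theorem 4.2).
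- We determine the **price of a weaker architecture**. Replacing one substructure at the FR or HLG level takes $2^{\Theta(n^2)}$ almost spanning substructures at the level below, even with orbit information (Theorem 4.3, Corollary 4.4).
- We decide for **every hereditary vocabulary** which steps of (1) are strict (Corollary 4.5).

## 2. Background

**Notation.** Graphs are finite, simple and undirected, and $[k]=\{1,\dots,k\}$. All input nodes carry the same feature, so our separations also hold when features are allowed. A graph is *$H$-free* if it has no induced subgraph isomorphic to $H$. We write $[G,v]$ for the isomorphism type of $G$ rooted at $v$, and $[G,c,v]$ if a node coloring $c$ is preserved as well.

**Expressiveness.** For two tests, $A\le B$ means that $B$ distinguishes every pair of graphs that $A$ distinguishes. We write $A<B$ if, in addition, $B\le A$ fails.

**Weisfeiler & Leman.** Starting from initial node colors, the WL test iterates

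$$c^{(t+1)}_v=\big(c^{(t)}_v,\{\!\{c^{(t)}_w: w\in\mathcal N(v)\}\!\}\big).$$

It distinguishes two graphs if their multisets of colors differ in some round. As in (1), this test is also called 2-WL.

**Fragmentations.** A *vocabulary* $\mathcal Y$ is a set of nonempty graphs, taken up to isomorphism. A *scheme* $\mathcal F$ over $\mathcal Y$ assigns to each graph $G$ a family $\mathcal F(G)$ of node sets, called *fragments*. Each fragment induces a member of $\mathcal Y$, its *type*. Isomorphisms must map fragments to fragments, and we assume nothing else. A scheme *recovers* $P$ if every induced copy of $P$ is a fragment. The *exhaustive scheme* $\mathcal F_{\mathcal Y}$ recovers every member of $\mathcal Y$.

**Fragment-WL.** The three tests run WL on an augmented graph.

- $\mathrm{NF}(G)$ labels each node with the multiset of types of the fragments containing it.
- $\mathrm{FR}(G)$ adds one node per fragment, labeled by its type and joined to its elements.
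- $\mathrm{HLG}(G)$ extends $\mathrm{FR}(G)$ by an edge between any two intersecting fragments.

## 3. Related work

**Fragment-biased GNNs.** Wollschläger et al. (2024) bound $\mathcal O$-GNN by FR-WL and show that their FragNet attains HLG-WL. They derive the first step of (1) from the counting lower bounds of Chen et al. (2020), already for general substructures. Each of the other two steps rests on a fixed pair of graphs with triangles and node features. These are the two steps that we strengthen.

**Substructure counts.** Bouritsas et al. (2023) use orbit-wise subgraph counts as features, and Barceló et al. (2021) use homomorphism counts. Papp & Wattenhofer (2022) show that counts of all connected induced subgraphs of bounded size do not subsume 3-WL. Their example compares two cycles with one cycle of twice the length, so it is resolved by subgraphs on half of the nodes.

**Message passing along substructures.** The template GNNs of Luo & Virtema (2026) aggregate over embeddings of fixed patterns. Scheidt & Schweikardt (2024) extend color refinement to relational structures by recording how tuples overlap. HLG-WL records only *whether* two fragments overlap.

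**Graph reconstruction and parity constructions.** Nýdl (1992) constructed, for every $\alpha<1$, arbitrarily large non-isomorphic $n$-node graphs with the same induced subgraphs on $\lfloor\alpha n\rfloor$ nodes. This is the closest precedent for our size bound. Our use of long parallel paths, wired by an even or an odd permutation, follows our recollection of his construction, and we claim no novelty for that idea. Our pairs must in addition resist rooted counts and iterated refinement, while being separated by one prescribed small substructure. Moving a twist through a graph goes back to Cai et al. (1992), and our parity gadget uses the switching invariant of two-graphs (Seidel, 1976).

## 4. Weisfeiler & Leman Go Beyond Triangles

We prove our lower bounds for stronger versions of the two lower tests, in which a node knows its position inside each fragment. All proofs are in Appendix A.

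**Definition 4.1.** *NF⁺-WL* is the WL test with initial colors $\{\!\{[G[f],v]: v\in f\in\mathcal F(G)\}\!\}$. *FR⁺-WL* starts from a constant coloring and iterates

$$c^{(t+1)}_v=\Big(c^{(t)}_v,\ \{\!\{c^{(t)}_w:w\in\mathcal N(v)\}\!\},\ \{\!\{[G[f],c^{(t)},v]: v\in f\in\mathcal F(G)\}\!\}\Big).$$

These tests are at least as powerful as NF-WL and FR-WL, respectively. NF⁺-WL covers the induced node-orbit counts of Bouritsas et al. (2023). FR⁺-WL with all fragments of size at most $s$ covers every template GNN whose templates have at most $s$ nodes, because the rooted colored type of a node set determines all embeddings onto it.

### 4.1 Every substructure gives a strict hierarchy

Call a vocabulary *tame* if those of its members that are not cliques have bounded clique number. Every finite vocabulary is tame. So is the vocabulary of all rings, paths and cliques, even after adding all planar graphs and all graphs of any fixed maximum degree.

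**Theorem 4.2.** *Let $P$ be a graph with at least three nodes. Let $\mathcal F'$ be any scheme recovering $P$, and let $\mathcal F$ be any scheme over a tame vocabulary.*

*(a) For infinitely many $n$ there are $2^{\Omega(n^2)}$ connected $n$-node graphs such that FR-WL with $\mathcal F'$ distinguishes any two of them, and NF⁺-WL with $\mathcal F$ distinguishes no two.*

*(b) For infinitely many $n$ there are $2^{\Omega(n)}$ connected $n$-node graphs such that HLG-WL with $\mathcal F'$ distinguishes any two of them, and FR⁺-WL with $\mathcal F$ distinguishes no two.*

*(c) The hierarchy (1) holds for every scheme over a tame vocabulary that recovers some graph with at least three nodes.*

The original hierarchy is the case of (c) in which the vocabulary consists of rings, paths and cliques and the recovered graph is the triangle.

A general scheme may inspect the entire input before selecting its fragments, and can thereby encode global information in their number. We therefore prove the theorem by counting. We construct more graphs than the weaker test has outputs on them.

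### 4.2 Vocabulary cannot replace architecture

For exhaustive schemes we can allow far larger vocabularies.

**Theorem 4.3.** *For every graph $P$ with at least three nodes and every $\varepsilon\in(0,1)$, there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $H$ be a graph with at most $\delta n$ nodes. Then there are two pairs of connected $n$-node graphs such that*

*(a) FR-WL with $\mathcal F'$ distinguishes the first pair, and NF⁺-WL with $\mathcal F_{\mathcal Y}$ does not;*

*(b) HLG-WL with $\mathcal F'$ distinguishes the second pair, and FR⁺-WL with $\mathcal F_{\mathcal Y}$ does not.*

*Here $\mathcal F'$ is any scheme recovering $P$, and $\mathcal Y$ is any vocabulary whose members with between $(1-\varepsilon)n$ and $n$ nodes are $H$-free.*

For example, HLG-WL with 6-rings alone distinguishes graphs on which FR⁺-WL fails even when every set of fewer than 99% of the nodes is a fragment. Since $H$ is arbitrary, the theorem also bounds the size of the vocabulary.

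**Corollary 4.4.** *Fix $P$ and $\varepsilon$ as above and let $n$ be large. Suppose that NF⁺-WL with $\mathcal F_{\mathcal Y}$ is at least as powerful on $n$-node graphs as FR-WL with $\mathcal F_{\{P\}}$. Then $\mathcal Y$ contains $2^{\Omega(n^2)}$ graphs with between $(1-\varepsilon)n$ and $n$ nodes. The same holds for FR⁺-WL and HLG-WL in place of NF⁺-WL and FR-WL.*

Both bounds are tight. There are at most $2^{n^2/2}$ graphs on $n$ nodes, and with this vocabulary NF-WL identifies all of them.

### 4.3 Hereditary vocabularies

Call a vocabulary *hereditary* if it contains every connected induced subgraph of each of its members.

**Corollary 4.5.** *For a hereditary vocabulary $\mathcal Y$ with its exhaustive scheme, exactly one of the following holds.*

1. *All members have at most two nodes. Then the four tests in (1) are equally powerful.*
2. *$\mathcal Y$ contains all connected graphs. Then NF-WL, FR-WL and HLG-WL each distinguish all non-isomorphic graphs.*
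3. *Neither condition holds. Then every step of (1) is strict.*

Case 1 shows that the threshold of three nodes in Theorem 4.2 is optimal. Case 2 shows that some restriction on the vocabulary is necessary.

## 5. Limitations

Our separating graphs are large and have nodes of high degree, so the results do not predict performance on molecular data. We place no bound on the number of rounds. We do not classify schemes that are neither exhaustive nor over a tame vocabulary. Finally, we do not determine the lower-order term in the fragment size $(1-o(1))n$. Extending Theorem 4.3 to all fragments with $n-1$ nodes would refute the graph reconstruction conjecture.

## 6. Conclusion

The strictness of the Fragment-WL hierarchy does not depend on triangles or on node features, and orbit information does not close its gaps. In the worst case, simulating one level by the level below takes exponentially many substructures that are nearly as large as the input. The corresponding trade-off on graphs of bounded degree is a natural next question.

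## A. Proofs

We first collect general lemmas and then build two gadgets, one for each of the upper steps of the hierarchy. Both theorems use both gadgets.

### A.1 Definitions and general lemmas

We compare finitely many graphs at a time, and run the refinement on their disjoint union until it is stable. A function on the nodes is *determined* if it is a function of the stable color. Determined functions are closed under pointwise operations and under summation over neighbors. If a determined function takes some value in one graph and not in another, the two graphs are distinguished.

We also use the standard fact that WL fails to distinguish two graphs exactly when they have a *common equitable partition*. This is a pair of numbered partitions with equal class sizes, such that the initial color of a node and its number of neighbors in each class depend only on its class number.

**Lemma A.1.** *For every scheme, 2-WL $\le$ NF-WL $\le$ FR-WL $\le$ HLG-WL. Moreover, NF-WL $\le$ NF⁺-WL and FR-WL $\le$ FR⁺-WL.*

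*Proof.* The first chain is due to Wollschläger et al. (2024). Fragment nodes are recognized by their labels, so each test can ignore the added nodes and edges, and FR-WL computes the NF label in one round. In particular, whatever WL determines on $G$ remains determined in $\mathrm{FR}(G)$ and $\mathrm{HLG}(G)$.

The NF⁺ label refines the NF label. If FR⁺-WL does not distinguish two graphs, classify their nodes by stable FR⁺ color and their fragments by the resulting colored type. This partition of the FR graphs is equitable. Counting pairs $v\in f$ shows that the fragment classes also have equal sizes in both graphs. ∎

The next lemma takes the place of node features. We refer to it as *marking* a partition, and we always omit empty classes.

**Lemma A.2.** *Consider graphs whose nodes are partitioned into classes $C_1,\dots,C_c$ of prescribed sizes, where $c\ge2$. One can add $O(\log c)$ nodes so that the graphs become connected and WL determines the class of every old node. The added edges all have a new endpoint and depend only on the partition. Each new node is adjacent to all or none of each class, and the new nodes contain no independent set of size four.*

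*Proof.* Let $t=\lfloor\log_2c\rfloor+1$, and add nodes $\ell,\ell',g_0,\dots,g_t$. Join $\ell'$ to $\ell$ and to all $g_j$. Join $g_i$ to $g_j$ when $|i-j|\ge2$. Join $g_0$ to all old nodes. For $j\ge1$, join $g_j$ to all of $C_i$ when the $j$-th binary digit of $i$ is 1.

The only node of degree one is $\ell$. Hence WL determines $\ell$, then $\ell'$, then the set of all $g_j$, and then the set of old nodes. Among the $g_j$, only $g_0$ is adjacent to all old nodes. Inductively, $g_{j+1}$ is the only one outside $\{g_0,\dots,g_j\}$ that is not adjacent to $g_j$. The neighbors of an old node among the $g_j$ now spell out its class. The other claims are immediate. ∎

**Lemma A.3.** *Let two graphs have auxiliary colorings $\chi$ with equal class sizes. Suppose that in each graph the color-preserving automorphisms are transitive on every color class. If the graphs have equally many edges of each colored type and equally many fragments of each colored type, then FR⁺-WL does not distinguish them.*

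*Proof.* Both graphs have equally many pairs $(f,v)$, with $v\in f$, of any given rooted colored type. Automorphisms map fragments to fragments, so these pairs are spread evenly over the nodes that have the color of the root. The same applies to edges. Thus the multiset of neighbor colors of $v$ and the multiset of types $[G[f],\chi,v]$ depend only on $\chi(v)$, in the same way in both graphs. By induction, $c^{(t)}=h_t\circ\chi$ for a function $h_t$ common to both graphs. The class sizes agree, so the multisets of colors agree. ∎

For Theorem 4.3 we use graphs that contain a node set $K\times[L]$. We call $K\times\{i\}$ the $i$-th *level*. A node set is *$b$-deficient* if it misses more than $b$ nodes of some level.

**Lemma A.4.** *Let $G^0$ and $G^1$ both contain $K\times[L]$. Suppose that for every $i\in[L]$ and every transposition $\tau=(a\ a')$ of $K$ there is a bijection $\rho_{i,\tau}:V(G^0)\to V(G^1)$ that fixes levels $1,\dots,i$ pointwise and restricts to an isomorphism*

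$$G^0-\{(a,i),(a',i)\}\ \longrightarrow\ G^1-\{(a,i),(a',i)\}.$$

*Fix $b\ge1$ and a rule that selects two elements, and hence a transposition, from each subset of $K$ of size greater than $b$. Then there is a bijection $\Phi$ between the $b$-deficient sets of $G^0$ and those of $G^1$ with the following property. For each such set $U$, some $\rho_{i,\tau}$ with a selected $\tau$ restricts to an isomorphism $G^0[U]\to G^1[\Phi(U)]$.*

*Proof.* Let $i$ be the first level of which $U$ misses more than $b$ nodes. Let $\tau$ be selected from the elements missing there, and put $\Phi(U)=\rho_{i,\tau}(U)$. The set $U$ avoids the two deleted nodes, so the restriction is an isomorphism.

The pair $(i,\tau)$ depends only on the part of $U$ in levels $1,\dots,i$, which $\rho_{i,\tau}$ and its inverse leave unchanged. Hence $\Phi$ maps the sets with data $(i,\tau)$ in $G^0$ bijectively onto those with the same data in $G^1$. ∎

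### A.2 Two gadgets

Fix a graph $P$ with $p\ge3$ nodes. Among any three nodes, two of the three pairs have the same adjacency status. So we can choose distinct nodes $x_1,x_2,x_3$ such that $x_1x_2$ and $x_2x_3$ are both edges or both non-edges.

To *complete* three disjoint node sets $X_1,X_2,X_3$, we add a fresh copy $W$ of $P-\{x_1,x_2,x_3\}$, and join $w\in W$ to all of $X_i$ exactly when $wx_i\in E(P)$. For $y_i\in X_i$ we then have:

> $(*)$ The set $\{y_1,y_2,y_3\}\cup W$ induces $P$ if $y_i\mapsto x_i$ is an isomorphism of the two triples. It does not induce $P$ if the two triples span different numbers of edges.

#### A.2.1 The parity gadget

Let $M$ be a finite set and $\mu:M\times M\to\mathbb Z_2$. The graph $\Theta(\mu)$ has nodes $z_i$, $u_{r,i}$ and $w_{r,i}$, for $r\in M$ and $i\in\mathbb Z_2$. Its edges are

$$z_iu_{r,i},\qquad z_iw_{r,i},\qquad u_{r,j}w_{r',l}\quad\text{whenever } j+l=\mu(r,r').$$

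We then complete the $z$-nodes, the $u$-nodes and the $w$-nodes by a set $W$. The pairs $\{z_0,z_1\}$, $\{u_{r,0},u_{r,1}\}$ and $\{w_{r,0},w_{r,1}\}$ are the *fibers*. The *flip* exchanges the two nodes of every fiber and fixes all other nodes. It is an automorphism.

**Lemma A.5.** *Let $G(\mu)$ arise from $\Theta(\mu)$ by adding nodes and a flip-invariant set of edges, both independent of $\mu$. Suppose that each added edge has a new endpoint, joins two $u$-nodes, or joins two $w$-nodes. Suppose also that WL determines membership in $W$ and in each fiber.*

*(i) If $\mu\ne\mu'$, then FR-WL with any scheme recovering $P$ distinguishes $G(\mu)$ and $G(\mu')$.*

*(ii) If, under some scheme, every node has the same initial NF⁺ color in $G(\mu)$ and $G(\mu')$, then NF⁺-WL with that scheme does not distinguish them.*

*Proof.* (i) Modulo 2, the number of edges on $\{z_i,u_{r,j},w_{r',l}\}$ is

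$$(1+i+j)+(1+i+l)+(1+j+l+\mu(r,r'))=1+\mu(r,r').$$

Suppose this differs from the parity of the number of edges on $\{x_1,x_2,x_3\}$. By $(*)$, no such triple induces $P$ together with $W$. If the parities agree, choose $j$ and $l$ so that the two pairs at $z_0$ match $x_1x_2$ and $x_1x_3$. The third pair then matches by parity, and we obtain a copy of $P$.

So $\mu(r,r')$ can be read off from whether some fragment of type $P$ consists of $W$ and one node of each of the three fibers. Being such a fragment is determined in the FR graph.

(ii) The fibers and the remaining single nodes are the orbits of the flip. They therefore form an equitable partition on whose classes the initial colors are constant. For every $\mu$, each $u$-fiber and each $w$-fiber are joined by a perfect matching. All other edges are independent of $\mu$, so the partition is common to both graphs. ∎

The gadget also gives the first step of (1) in the generality that we need.

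**Lemma A.6.** *For every scheme recovering $P$, 2-WL $<$ NF-WL.*

*Proof.* Let $|M|=1$. The graphs $\Theta(0)$ and $\Theta(1)$ have $p$ *parts*: three fibers and the single nodes of $W$. Replace each node in part $i$ by $t_i\ge1$ non-adjacent twins. The parts form a common equitable partition, so WL does not distinguish the resulting graphs.

In each graph, the number of induced copies of $P$ is a polynomial in $t_1,\dots,t_p$. Only $p$-sets meeting every part contribute to the monomial $t_1\cdots t_p$. Its coefficient is therefore the number of copies of $P$ in $\Theta(\mu)$ with one node per part. By the proof of Lemma A.5(i), this number is zero for exactly one value of $\mu$. Hence the two polynomials differ at some positive integers $t_i$. NF-WL detects the difference, since its labels determine the number of fragments of type $P$. ∎

#### A.2.2 The walk gadget

Let $T$ be a bipartite graph on $\{0,\dots,m\}$ in which $1$ is the only neighbor of $0$. Take disjoint sets $S,A_0,\dots,A_m$. Specify *links*, which are unordered pairs of nodes, between $S$ and $A_0$, and between $A_i$ and $A_j$ for each $ij\in E(T)$.

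Give $S$ the role $x_1$. Give $A_i$ the role $x_2$ if $i$ is on the same side of $T$ as $0$, and the role $x_3$ otherwise. A pair of nodes *conforms* if it is an edge exactly when its two roles are adjacent in $P$. The walk gadget is defined by three rules.

1. Between $S$ and $A_0$, and between $A_i$ and $A_j$ for $ij\in E(T)$, a pair conforms if and only if it is linked.
2. Between $S$ and $A_i$ for $i\ge1$, all pairs conform.
3. For each $ij\in E(T)$, the sets $S,A_i,A_j$, ordered by role, are completed by their own set $W_{ij}$.

We allow arbitrary further edges inside any one of $S,A_0,\dots,A_m$, between $A_i$ and $A_j$ for $ij\notin E(T)$, and at additional nodes.

An *$ij$-copy* is an induced copy of $P$ of the form $\{s,a,a'\}\cup W_{ij}$, with $s\in S$, $a\in A_i$ and $a'\in A_j$. For $i,j\ge1$, statement $(*)$ shows that such a set is a copy exactly when $a$ and $a'$ are linked. For $(i,j)=(0,1)$, it is a copy exactly when $a$ is linked to both $s$ and $a'$. Indeed, $x_1x_2$ and $x_2x_3$ have the same status, so two non-conforming pairs change the number of edges in the same direction.

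Let $i_0=0,i_1,\dots,i_\lambda$ be a walk in $T$ that never returns to $0$ and satisfies $i_{j+2}\ne i_j$ for all $j$. For $s\in S$ and $a\in A_{i_j}$, let $\nu_j(s,a)$ count the sequences $s,a_0,\dots,a_j=a$ in which $a_l\in A_{i_l}$ and consecutive nodes are linked. For $j<\lambda$, define $\varphi_j$ on the nodes of the HLG graph as follows. On an $i_ji_{j+1}$-copy containing $s\in S$ and $a\in A_{i_j}$, it equals $\nu_j(s,a)$. Elsewhere it is zero.

**Lemma A.7.** *Suppose that WL determines membership in $S$, in each $A_i$ and in each $W_{ij}$. Then, for any scheme recovering $P$, every $\varphi_j$ is determined in the HLG graph.*

*Proof.* Being an $ij$-copy is determined, because a fragment knows its type and the classes of its elements. In particular $\varphi_0$, the indicator of the $01$-copies, is determined.

Assume that $\varphi_j$ is determined and $j+1<\lambda$. Let $f$ be an $i_{j+1}i_{j+2}$-copy containing $s\in S$ and $a\in A_{i_{j+1}}$. By the description of the copies above,

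$$\varphi_{j+1}(f)=\nu_{j+1}(s,a)=\sum_{f'\supseteq\{s,a\}}\varphi_j(f').$$

Since $i_{j+2}\neq i_j$, the two edges of $T$ differ and have disjoint sets $W$. So a fragment $f'$ with $\varphi_j(f')\ne0$ differs from $f$ and can meet it only in $s$ or $a$. Inclusion–exclusion gives

$$\varphi_{j+1}(f)=\sum_{f'\ni s}\varphi_j(f')+\sum_{f'\ni a}\varphi_j(f')-\sum_{f'\cap f\ne\emptyset}\varphi_j(f').\tag{2}$$

The first two terms are neighborhood sums at $s$ and at $a$. They are available to $f$ because $s$ and $a$ are its unique neighbors in $S$ and $A_{i_{j+1}}$. The last term is a neighborhood sum at $f$. Hence $\varphi_{j+1}$ is determined. ∎

### A.3 Proof of Theorem 4.2

We need symmetric graphs in which all tame fragments are small. They come from a routine first-moment argument for random Cayley graphs; see Green (2005) for much finer results of this kind.

**Lemma A.8.** *For all large odd $N$ there is a translation-invariant graph $R_N$ on $\mathbb Z_N$ with independence number $O(1)$ and clique number at most $N^{1/10}$.*

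*Proof.* Call $B\subseteq\mathbb Z_N$ a *Sidon set* if distinct two-element subsets of $B$ have distinct differences up to sign. Let $B$ be a maximal Sidon subset of a set $U$. Every $y\in U$ satisfies $y=b_1+b_2-b_3$ or $2y=b_1+b_2$ for some $b_i\in B$. As $N$ is odd, it follows that $|U|\le2|B|^3$.

Independently for each class $\{d,-d\}$ with $d\neq 0$, make all pairs with this difference non-edges with probability $\eta=N^{-1/40}$, and edges otherwise. The expected number of independent Sidon sets of size $82$ is at most $N^{82}\eta^{3321}=o(1)$. For $m=\lceil N^{1/35}\rceil$, the expected number of Sidon cliques of size $m$ is at most $N^m e^{-\eta m(m-1)/2}=o(1)$.

Some outcome has neither. Its independence number is at most $2\cdot81^3$, and its clique number is at most $2m^3\le N^{1/10}$. ∎

Both families below have independence number $O(1)$, clique number $O(N^{1/10})$ and $O(N)$ nodes. Constants may depend on $P$ and on the vocabulary. By tameness and Ramsey's theorem, every fragment of $\mathcal F$ is a clique or has $O(1)$ nodes. In particular, every count of fragments is at most $N^{O(N^{1/10})}$ and can be written with $O(N^{1/10}\log N)$ bits.

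**Part (a).** Let $M=\mathbb Z_N$, and consider all $2^{N^2}$ maps $\mu$. In $\Theta(\mu)$, join $u_{r,i}$ to $u_{r',j}$ and $w_{r,i}$ to $w_{r',j}$, for all $i,j$ and all $rr'\in E(R_N)$. Then mark the partition into the fibers and $W$.

The resulting graphs have $n=4N+O(\log N)$ nodes and satisfy the bounds above. By Lemma A.5(i), FR-WL with $\mathcal F'$ distinguishes any two of them.

Under $\mathcal F$ there are only $O(N^{1/10})$ possible rooted fragment types. The initial NF⁺ colors of all $n$ nodes can therefore be recorded with $O(N^{6/5}\log N)$ bits. Hence $2^{N^2-o(N^2)}$ of the graphs agree in the initial color of every node. By Lemma A.5(ii), NF⁺-WL distinguishes no two of these.

**Part (b).** Let $T$ consist of the edge $01$ and all edges between $\{1,2\}$ and $\{3,4,5\}$. Let $S,A_0,\dots,A_5$ be copies of $\mathbb Z_N$. Given $D\subseteq\mathbb Z_N$, link $y\in A_1$ to $y+1\in A_4$, and to $y+d\in A_5$ for all $d\in D$. Between $S$ and $A_0$, and along every other edge of $T$, link equal elements.

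Form the walk gadget and put $R_N$ on each of the seven sets. Mark the partition into these sets and the $W_{ij}$. This gives graphs $G_D$ with $n=7N+O(1)$ nodes that satisfy the bounds above.

There is a $23$-copy for every $s\in S$ and $a\in A_2$. Lemma A.7, applied to the walk $0,1,5,2,3$, shows that the indicator of $a-s\in D$ is determined on these copies. For $1\le j\le N$, apply the lemma to the walk consisting of $0$ followed by $j$ repetitions of $1,4,2,3$. It shows that the indicator of $a-s=j$ is determined as well. Both indicators equal 1 on some copy exactly when $j\in D$. So HLG-WL with $\mathcal F'$ distinguishes all $2^N$ graphs.

Now give each of the seven sets one auxiliary color, and each remaining node a color of its own. Simultaneous translations are automorphisms and are transitive on every color class. The colored type of a clique is given by its number of nodes of each color. Hence $\mathcal F$ has only $O(N^{7/10})$ possible colored fragment types.

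All colored fragment counts and edge counts together thus take $O(N^{4/5}\log N)$ bits. So $2^{N-o(N)}$ of the graphs agree in all these counts. By Lemma A.3, FR⁺-WL distinguishes no two of them.

**Part (c).** Take $\mathcal F'=\mathcal F$ and combine (a) and (b) with Lemmas A.1 and A.6. ∎

### A.4 Proof of Theorem 4.3

Both constructions contain levels $K\times[L]$, where $K$ depends only on $P$ and $\varepsilon$. Both end with the same three steps. Write $V(H)=[h]$.

- **Plant $H$.** For each $ij\in E(H)$, join level $2i$ completely to level $2j$.
- **Pad.** Add a nonempty class of isolated nodes.
- **Mark** a partition, specified below.

We choose $L$ as large as possible such that the graph with one padding node has at most $n$ nodes, and then enlarge the padding class to reach exactly $n$. In both constructions $L=\Theta(n)$, so $2h\le L$ for a suitable $\delta$ and all large $n$.

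The planted edges will be the only edges between different even levels. Hence **every node set that meets all levels contains an induced copy of $H$**.

#### Part (a)

*Construction.* Choose an integer $q>1/\varepsilon$, so that $q\ge2$. Let $K=[q]^2$, and let $M$ be the set of all maps $K\to[q]$. For $e\in\{0,1\}$, put $\mu^e(r,r')=1$ exactly when $a\mapsto(r(a),r'(a))$ is a permutation of $K$ of sign $(-1)^e$.

To build $G^e$, start with $\Theta(\mu^e)$. Add the nodes $K\times[L]$ with the edges $(a,i)(a,i+1)$. For $r\in M$ and $j\in[q]$, add a node $d_{r,j}$. Join it to $u_{r,0},u_{r,1},w_{r,0},w_{r,1}$ and to every $(a,L)$ with $r(a)=j$. Plant $H$, pad, and mark the following classes:

- each single node of level 1, and each level $i\ge2$;
- the set $\{d_{r,j}:r\in M\}$, for each $j$;
- the $z$-nodes, the $u$-nodes, the $w$-nodes, $W$, and the padding.

Then $n=q^2L+O(\log L)$.

*FR-WL succeeds.* WL determines each node of level 1. It then determines each $(a,i)$, through its unique neighbor in level $i-1$. At $d_{r,j}$ it determines $j$ and $r^{-1}(j)$. At $u_{r,i}$ and $w_{r,i}$ it therefore determines $r$. So the hypotheses of Lemma A.5 hold. The maps $\mu^0$ and $\mu^1$ differ at the pair of coordinate projections, and part (i) of that lemma applies.

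*NF⁺-WL fails.* For $i\in[L]$ and a transposition $\tau=(a\ a')$, define $\rho_{i,\tau}$ as follows. It applies $\tau$ to the levels above $i$, replaces the index $r$ by $r\circ\tau$ in all $d$-, $u$- and $w$-nodes, and fixes every other node.

This map preserves the marked classes, and hence the planted and marker edges. Once $(a,i)$ and $(a',i)$ are deleted, $\tau$ acts as the identity on level $i$. The path edges and the edges at the $d$-nodes are therefore preserved. Finally,

$$\mu^1(r\circ\tau,\,r'\circ\tau)=\mu^0(r,r'),$$

so $\Theta(\mu^0)$ is mapped isomorphically onto $\Theta(\mu^1)$. Thus Lemma A.4 applies, and we use it with $b=q$.

A set that is not $q$-deficient meets every level, so it contains $H$. It also has at least $(q^2-q)L=(1-1/q-o(1))n\ge(1-\varepsilon)n$ nodes. Hence it is not a fragment of $\mathcal F_{\mathcal Y}$. In other words, all fragments of both graphs are $q$-deficient.

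Fix a node $v$. From any $q+1$ elements of $K$ we can select two whose maps $\rho_{i,\tau}$ all fix $v$:

- If $v$ carries an index $r\in M$, select two elements on which $r$ agrees. They exist because $r$ takes at most $q$ values.
- If $v=(a,j)$ lies in a level, select two elements other than $a$. They exist because $q+1\ge3$.
- Otherwise, any two elements will do.

With this rule, $\Phi$ is a bijection between the fragments containing $v$ in $G^0$ and those in $G^1$, and it preserves the type rooted at $v$. So $v$ has the same initial NF⁺ color in both graphs. As $v$ was arbitrary, Lemma A.5(ii) finishes part (a).

#### Part (b)

*Construction.* Choose $k\ge4$ with $(k-1)/(k+p-3)>1-\varepsilon$. Let $K=[k]$, and let $\Pi^e$ be the set of permutations of $K$ of sign $(-1)^e$. Let $T$ be the path $0,1,\dots,L+3$. For $G^e$ take disjoint copies of

$$S=\Pi^0,\qquad A_0=\Pi^0\times[k],\qquad A_i=K\times\{i\}\quad(1\le i\le L),$$

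$$A_{L+1}=\Pi^e\times[k],\qquad A_{L+2}=\Pi^e,\qquad A_{L+3}=\{o\}.$$

The links are:

- $s\in S$ with $(s,j)\in A_0$, for all $j$;
- $(s,j)\in A_0$ with $(a,1)$, if $j\le s(a)$;
- $(a,i)$ with $(a,i+1)$, for $1\le i<L$;
- $(a,L)$ with $(\pi,j)\in A_{L+1}$, if $j\le\pi(a)$;
- $(\pi,j)\in A_{L+1}$ with $\pi\in A_{L+2}$, and every $\pi\in A_{L+2}$ with $o$.

Form the walk gadget and plant $H$. This is allowed because even levels are not adjacent in $T$. Pad, and mark the partition into $S$, the $A_i$, the $W_{ij}$ and the padding. Then $n=(k+p-3)L+O(\log L)$.

*HLG-WL succeeds.* Apply Lemma A.7 to the whole path $T$. For every $s\in S$ and $\pi\in A_{L+2}$ there is an $(L+2)(L+3)$-copy containing $s$, $\pi$ and $o$. On this copy, the determined function $\varphi_{L+2}$ equals

$$\sum_{a\in K}s(a)\pi(a)=\sum_{j=1}^kj^2-\frac12\sum_{a\in K}\big(s(a)-\pi(a)\big)^2.$$

It takes the value $\sum_j j^2$ exactly when $s=\pi$. This happens in $G^0$ and not in $G^1$.

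*FR⁺-WL fails.* An even permutation $\sigma$ acts on $G^e$ by

$$(a,i)\mapsto(\sigma a,i),\qquad s\mapsto s\circ\sigma^{-1},\qquad \pi\mapsto\pi\circ\sigma^{-1}.$$

It acts accordingly on the first coordinates of $A_0$ and $A_{L+1}$, and fixes all other nodes. This preserves links and marked classes, so it is an automorphism. The orbits are $S$, the sets $\Pi^0\times\{j\}\subseteq A_0$, the levels, the sets $\Pi^e\times\{j\}\subseteq A_{L+1}$, the set $A_{L+2}$, and single nodes. Let $\chi$ color the nodes by orbit, with corresponding orbits of $G^0$ and $G^1$ receiving the same color. The class sizes agree.

Let $\rho_{i,\tau}$ apply $\tau$ to the levels above $i$, replace $\pi$ by $\pi\circ\tau$ in $A_{L+1}$ and $A_{L+2}$, and fix everything else. This is a bijection $V(G^0)\to V(G^1)$ that preserves $\chi$. After deleting the two nodes of level $i$ named by $\tau$, it also preserves links and non-links. Adjacency depends only on links and on $\chi$, so Lemma A.4 applies.

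Use the lemma with $b=1$ and any selection rule. It shows that both graphs have equally many $1$-deficient sets of each colored type.

A set that is not $1$-deficient contains $H$ and has at least $(k-1)L\ge(1-\varepsilon)n$ nodes. So every fragment of $\mathcal F_{\mathcal Y}$ is $1$-deficient. Every edge is $1$-deficient too, since $k\ge4$. All hypotheses of Lemma A.3 hold, and FR⁺-WL does not distinguish the graphs. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 4.4.** Let $h=\lfloor\delta n\rfloor$. By Theorem 4.3, every graph on $h$ nodes must be an induced subgraph of a member of $\mathcal Y$ with between $(1-\varepsilon)n$ and $n$ nodes. There are at least $2^{\binom h2}/h!$ non-isomorphic graphs on $h$ nodes, and each such member has at most $2^n$ induced subgraphs. So there are at least $2^{\binom h2-n}/h!=2^{\Omega(n^2)}$ such members. ∎

**Proof of Corollary 4.5.** *Case 1.* Take a common equitable partition of two graphs that WL does not distinguish. Classify each fragment by its type and the classes of its elements. For a fragment class $C$, let $n_C(v)$ be the number of fragments in $C$ that contain $v$.

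The class of $v$ determines its numbers of neighbors and non-neighbors in every node class, and hence it determines $n_C(v)$. In particular, $C$ has the same size in both graphs. A fragment $f$ has at most two nodes, so any other fragment shares at most one node with it. Thus $f$ meets $\sum_{v\in f}n_C(v)$ other fragments of $C$ if $f\notin C$, and $|f|$ fewer if $f\in C$.

We have obtained a common equitable partition of the HLG graphs. So HLG-WL $\le$ 2-WL, and Lemma A.1 gives the claim.

*Case 2.* The NF labels determine the number of induced copies of every connected graph. A largest connected graph that occurs is a component. Subtracting the counts contributed by that component and repeating recovers all components. So NF-WL identifies the graph, and by Lemma A.1 the two stronger tests do as well.

*Case 3.* Some $P\in\mathcal Y$ has at least three nodes, and some connected graph $H$ is not in $\mathcal Y$. Since $\mathcal Y$ is hereditary, all its members are $H$-free. Apply Theorem 4.3 with $\mathcal F'=\mathcal F_{\mathcal Y}$ and large $n$. Together with Lemmas A.1 and A.6, it gives (1). ∎
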